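\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin = 1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bw}{\bs{w}}
\newcommand{\hw}{\hat{\bs{w}}}
\newcommand{\by}{\bs{y}}
\newcommand{\bx}{\bs{x}}
\newcommand{\be}{\bs{e}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\fit}{\bar{\bs{\mu}}}
\newcommand{\eps}{\bs{\varepsilon}}
\newcommand{\trO}{\operatorname{tr}\bs{\Omega}}

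\title{A Short Proof of the Oracle Property of Bayesian Stacking Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayesian stacking combines the predictions of several Bayesian models, using weights chosen by cross-validation. For linear regression candidates with normal priors, Zulj, Jin and Magnusson (2024) show that the loss of the stack is asymptotically equivalent to that of the best convex combination of the candidates. Their proof reduces this oracle property to nine uniform limit statements, taken from the theory of jackknife model averaging. This paper gives a self-contained proof of about one page. All candidates have their fitted values in the column space of one design matrix, so only the projection of the errors on that space matters when two residual sums of squares are compared. The triangle inequality then places the square root of the stacking loss within $O_p(1)$ of its oracle value. The argument also gives a rate of convergence, and removes the restriction on the number of candidates.
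\end{abstract}

\section{Introduction}

When several models are plausible for the same data, their predictions can be averaged, so that no single model has to be selected. Choosing the weights by cross-validation leads to the stacking method of \citet{Wolpert1992}, which \citet{ClydeIversen2013} apply to posterior means and \citet{Yao2018} to predictive distributions. The usual frequentist justification of such a rule is an \textit{oracle property}, meaning that the estimated weights are asymptotically as good as the best weights. Following the work of \citet{Li1987} on model selection, results of this kind are proved by \citet{Hansen2007} and \citet{Wan2010} for Mallows averaging, by \citet{HansenRacine2012} for jackknife averaging, and by \citet{Zhao2020} for averages of ridge regressions.

On the Bayesian side, \citet[Theorem 3.1]{Zulj2024} establish an oracle property for stacks of linear regressions with general centered normal priors. Their proof adapts that of \citet{Zhao2020}, and these two papers are the closest to the present one. The cross-validation criterion is written as the sum of the loss, a constant, and five remainder terms. A lemma of \citet{Gao2019} then reduces the theorem to nine limit statements, each uniform over the weights. For these the reader is referred to \citet{Zhao2020}, after an eigenvalue lemma has been derived from the singular value decomposition and Weyl's inequalities.

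Other work relaxes the conditions of related results. For example, \citet{Zhang2021} and \citet{Peng2025} study averages of least squares estimators under fourth moment conditions. \citet{Peng2026} uses strong convexity and chaining to obtain optimal rates for Mallows averaging of affine estimators, with independent sub-Gaussian errors. These results concern other candidates or other weights, and do not contain the theorem of \citet{Zulj2024}. The purpose of this paper is to
\begin{enumerate}
\item Prove that theorem directly, without approximating the criterion or the loss uniformly relative to the risk, and
\item Show that the same proof gives a rate, and allows any number of candidates as long as the smallest risk diverges.
\end{enumerate}
Two familiar ideas are used. The first is the formula for leave-one-out residuals \citep{Allen1974, Golub1979}, which also appears in the earlier proofs. The second is that a least squares comparison within a subspace depends on the errors only through their projection on that subspace. This is standard in the aggregation of fixed predictors \citep[see e.g.][]{Tsybakov2003, Rigollet2012, RigolletHutter2023}. The contribution here is the observation that these two ideas suffice. Although the candidates depend on the outcomes, the subspace containing them does not, and the stacking weights minimize the ordinary residual sum of squares up to $O_p(1)$. Both ideas are derived where they are used, so no result from the cited papers is assumed.

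Section \ref{sec:prelim} defines the estimator, Section \ref{sec:optimality} states and discusses the theorem, and Section \ref{sec:conclusions} concludes. Appendices \ref{app:lemma} and \ref{app:theorem} contain the whole proof. Appendix \ref{app:design} is a supplement showing that one of the assumptions can be deleted.

\section{Notation and Preliminaries} \label{sec:prelim}

The setting is that of \citet{Zulj2024}. The outcomes $\by = (y_1, \ldots, y_n)^T$ satisfy
\begin{align*}
\by = \bmu + \eps, \qquad \mathbb{E}[\eps] = \bs{0}, \qquad \mathbb{E}[\eps\eps^T] = \bs{\Omega} = \operatorname{diag}(\sigma_1^2, \ldots, \sigma_n^2),
\end{align*}
where $\mu_i = \sum_{j \geq 1} z_{ij}\gamma_j$ for a sequence of covariates $\bs{z}_i$. The form of $\mu_i$ plays no part in what follows. The candidates are fitted using an $n \times p$ matrix $\bX$ with rows $\bx_i^T$. All covariates are held fixed, and expectations are conditional on them (see also Remark \ref{rem:random}). Throughout, $\norm{\cdot}$ is the Euclidean norm, $\bH$ is the orthogonal projection on the column space of $\bX$, and $\bs{A} \preceq \bs{B}$ means that $\bs{B} - \bs{A}$ is positive semi-definite.

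\subsection{Candidate models}

For $k = 1, \ldots, K$, candidate $M_k$ combines the working likelihood $\mathcal{N}(\bX\bs{\beta}, \sigma^2\bI)$ with the prior $\bs{\beta} \sim \mathcal{N}(\bs{0}, \bs{S}_k)$. Here, $\sigma^2 > 0$ is given, and $\bs{S}_k$ is symmetric and positive definite. The quantities $K$, $p$ and $\bs{S}_k$ may vary with $n$, and $\bs{S}_k$ may depend on $\bX$, as it does for the $g$ prior. The posterior predictive mean under $M_k$ is $\bP_k\by$, where
\begin{align*}
\bP_k = \bX\bG_k^{-1}\bX^T, \qquad \bG_k = \bX^T\bX + \sigma^2\bs{S}_k^{-1}.
\end{align*}
For $\bw$ in the simplex $\mathcal{W} = \{\bw \in [0,1]^K : \sum_k w_k = 1\}$, let $\bP(\bw) = \sum_k w_k\bP_k$. The corresponding fit is $\fit(\bw) = \bP(\bw)\by$, and its residual vector is
\begin{align*}
\be(\bw) = \by - \fit(\bw) = \sum_k w_k\be_k, \qquad \be_k = (\bI - \bP_k)\by.
\end{align*}

\subsection{Bayesian stacking}

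When observation $i$ is left out, the posterior mean of $\bs{\beta}$ under $M_k$ is the solution $\hat{\bs{\beta}}_{-i,k}$ of
\begin{align} \label{eq:loo}
(\bG_k - \bx_i\bx_i^T)\,\hat{\bs{\beta}}_{-i,k} = \bX^T\by - \bx_i y_i.
\end{align}
Collect the leave-one-out residuals $\tilde{e}_{i,k} = y_i - \bx_i^T\hat{\bs{\beta}}_{-i,k}$ in the vector $\tilde{\be}_k$, and put $\tilde{\be}(\bw) = \sum_k w_k\tilde{\be}_k$. The Bayesian stacking estimator is $\fit(\hw)$, where $\hw$ is any minimizer of $\norm{\tilde{\be}(\bw)}^2$ over $\mathcal{W}$.

\section{Asymptotic optimality} \label{sec:optimality}

Define the loss $L(\bw) = \norm{\bmu - \fit(\bw)}^2$, the risk $R(\bw) = \mathbb{E}[L(\bw)]$, and the smallest risk $\xi_n = \inf_{\bw \in \mathcal{W}} R(\bw)$. Write $P^k_{ii}$ for the diagonal elements of $\bP_k$, and $\bw_1^0, \ldots, \bw_K^0$ for the vertices of $\mathcal{W}$. The conditions of \citet{Zulj2024}, which go back to \citet{Zhao2020}, are the following, with limits taken as $n \to \infty$.

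\begin{assumption} \label{ass:1}
The eigenvalues of $\bX^T\bX/n$ lie between constants $c_0, c_1 > 0$, and $\norm{n^{-1/2}\bX^T\eps} = O_p(1)$.
\end{assumption}

\begin{assumption} \label{ass:2}
The largest leverage, $p^* = \max_{k,i} P^k_{ii}$, is $O(n^{-1})$.
\end{assumption}

\begin{assumption} \label{ass:3}
$\max_{i \leq n} \mathbb{E}[\varepsilon_i^4] = O(1)$.
\end{assumption}

\begin{assumption} \label{ass:4}
$\norm{\bmu}^2 = O(n)$.
\end{assumption}

\begin{assumption} \label{ass:5}
$\xi_n^{-2}\sum_k R(\bw_k^0) \to 0$.
\end{assumption}

\begin{theorem} \label{thm:oracle}
Under Assumptions \ref{ass:1}--\ref{ass:5}, the Bayesian stacking weights satisfy
\begin{align} \label{eq:oracle}
\frac{L(\hw)}{\inf_{\bw \in \mathcal{W}} L(\bw)} \stackrel{p}{\longrightarrow} 1.
\end{align}
More precisely, the ratio is $1 + O_p(\xi_n^{-1/2})$. Both conclusions remain true if Assumption \ref{ass:5} is weakened to $\xi_n \to \infty$.
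\end{theorem}

\begin{proof}
See Appendices \ref{app:lemma} and \ref{app:theorem}.
\end{proof}

The first statement is Theorem 3.1 of \citet{Zulj2024}, and the other two come out of the new proof with no further work. The idea is geometric. Since the leverages are small, the stacked fit is almost the closest fit to $\by$. Since every fit lies in the column space of $\bX$, it is then also almost the closest fit to $\bmu + \bH\eps$. That point is within $O_p(1)$ of $\bmu$, whereas the distance from $\bmu$ to the nearest fit diverges.

\begin{remark}
Assumption \ref{ass:5} forces $K = o(\xi_n)$, because each $R(\bw_k^0)$ is at least $\xi_n$. The weaker condition $\xi_n \to \infty$ puts no limit on $K$, so the priors may form an arbitrarily fine grid. Moreover, the proof uses Assumption \ref{ass:3} only to obtain $\trO = O(n)$. Thus, second moments suffice, and the errors need not be independent.
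\end{remark}

\begin{remark} \label{rem:random}
If the covariates are random, the deterministic conditions are read almost surely, and the moments in Assumption \ref{ass:3} become $\mathbb{E}[\varepsilon_i^4 | \bs{z}_i]$. The proof is unchanged, since Lemma \ref{lem:main} holds for every realization and $\trO = O_p(n)$ is enough for Appendix \ref{app:theorem}. To check this bound, let $A_i$ be the event $\mathbb{E}[\varepsilon_i^4 | \bs{z}_i] \leq C^2$. The unconditional mean of $\sum_i \sigma_i^2 1_{A_i}$ equals that of $\sum_i \varepsilon_i^2 1_{A_i}$, which is at most $Cn$. For large $C$, all the $A_i$ occur together with probability close to one.
\end{remark}

\begin{remark} \label{rem:design}
Assumption \ref{ass:1} serves only to give $\norm{\bH\eps} = O_p(1)$. For fixed $p$ this is automatic, since $\mathbb{E}\norm{\bH\eps}^2 \leq p\max_i\sigma_i^2$. Appendix \ref{app:design} shows that \eqref{eq:oracle} holds without the assumption even when $p$ grows. In particular, it does not matter that \citet{Zulj2024} write $c_0 \geq 0$ in place of $c_0 > 0$.
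\end{remark}

\section{Conclusions} \label{sec:conclusions}

The oracle property of Bayesian stacking in linear regression follows from the leave-one-out formula, one orthogonal projection, and the triangle inequality. The only random quantities that need bounding are $\norm{\by}$ and $\norm{\bH\eps}$. Neither depends on the weights or on the priors, which is why the uniform limit statements of the earlier proof, and the restriction on the number of candidates, are not needed. The argument relies on the posterior means being linear in the outcomes, and makes no claim about logistic regression or non-normal priors.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Statement and proof of Lemma \ref{lem:main}} \label{app:lemma}

\begin{lemma} \label{lem:main}
Suppose that $p^* \leq 1/2$, and put $\delta = \sqrt{8p^*}\,\norm{\by}$. Then, for every realization of $\eps$ and every $\bw \in \mathcal{W}$,
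\begin{align}
\sqrt{L(\hw)} &\leq \sqrt{L(\bw)} + 2\norm{\bH\eps} + \delta, \label{eq:upper} \\
\sqrt{\xi_n} &\leq \sqrt{L(\bw)} + \norm{\bH\eps} + \sqrt{p^*\trO}. \label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Since $\bX^T\bX \preceq \bG_k$, the symmetric matrix $\bP_k$ satisfies $\bP_k^2 \preceq \bP_k$, so its eigenvalues lie in $[0,1]$. Averaging gives $\bs{0} \preceq \bP(\bw) \preceq \bI$. In particular, $\norm{\be(\bw)} \leq \norm{\by}$ for all $\bw \in \mathcal{W}$.

\medskip
\noindent\textit{Step 1: the stacking weights nearly minimize the residual sum of squares.} Equation \eqref{eq:loo} says that $\bG_k\hat{\bs{\beta}}_{-i,k} = \bX^T\by - \bx_i\tilde{e}_{i,k}$. Multiplying by $\bx_i^T\bG_k^{-1}$ and subtracting from $y_i$ gives $\tilde{e}_{i,k} = e_{i,k} + P^k_{ii}\tilde{e}_{i,k}$, so that $|\tilde{e}_{i,k} - e_{i,k}| \leq 2p^*|e_{i,k}|$. Thus, for all $\bw \in \mathcal{W}$,
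\begin{align*}
\norm{\tilde{\be}(\bw) - \be(\bw)} \leq 2p^*\sum_k w_k\norm{\be_k} \leq 2p^*\norm{\by}.
\end{align*}
As $\norm{\tilde{\be}(\hw)} \leq \norm{\tilde{\be}(\bw)}$, it follows that $\norm{\be(\hw)} - \norm{\be(\bw)} \leq 4p^*\norm{\by}$. Multiplying by $\norm{\be(\hw)} + \norm{\be(\bw)}$, which is at most $2\norm{\by}$, gives
\begin{align} \label{eq:rss}
\norm{\by - \fit(\hw)}^2 \leq \norm{\by - \fit(\bw)}^2 + \delta^2.
\end{align}

\noindent\textit{Step 2: proof of \eqref{eq:upper}.} Let $\bu = \bmu + \bH\eps$. The vector $\by - \bu = (\bI - \bH)\eps$ is orthogonal to every fit, so the difference $\norm{\by - \fit(\bw)}^2 - \norm{\bu - \fit(\bw)}^2 = \norm{\by}^2 - \norm{\bu}^2$ does not depend on $\bw$. Hence, \eqref{eq:rss} also holds with $\bu$ in place of $\by$, and taking square roots gives
\begin{align*}
\norm{\bu - \fit(\hw)} \leq \norm{\bu - \fit(\bw)} + \delta.
\end{align*}
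Replacing $\bu$ by $\bmu$ changes each of the two distances by at most $\norm{\bH\eps}$, which proves \eqref{eq:upper}.

\medskip
\noindent\textit{Step 3: proof of \eqref{eq:lower}.} For fixed $\bw$, the bound $\bP(\bw)^2 \preceq \bP(\bw)$ and the diagonal form of $\bs{\Omega}$ give $\mathbb{E}\norm{\bP(\bw)\eps}^2 \leq \operatorname{tr}\{\bP(\bw)\bs{\Omega}\} \leq p^*\trO$. Therefore, the deterministic inequality
\begin{align*}
\xi_n \leq R(\bw) = \norm{\bmu - \bP(\bw)\bmu}^2 + \mathbb{E}\norm{\bP(\bw)\eps}^2 \leq \norm{\bmu - \bP(\bw)\bmu}^2 + p^*\trO
\end{align*}
holds on all of $\mathcal{W}$. Finally, $\norm{\bmu - \bP(\bw)\bmu} \leq \sqrt{L(\bw)} + \norm{\bP(\bw)\eps}$ by the triangle inequality, and $\norm{\bP(\bw)\eps} = \norm{\bP(\bw)\bH\eps} \leq \norm{\bH\eps}$. This proves \eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem \ref{thm:oracle}} \label{app:theorem}

Assumption \ref{ass:5} gives $\xi_n^{-1} \leq \xi_n^{-2}R(\bw_1^0) \to 0$, and is not used again. By Assumption \ref{ass:1},
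\begin{align*}
\norm{\bH\eps}^2 = \eps^T\bX(\bX^T\bX)^{-1}\bX^T\eps \leq c_0^{-1}\norm{n^{-1/2}\bX^T\eps}^2 = O_p(1).
\end{align*}
By Assumptions \ref{ass:3} and \ref{ass:4}, $\mathbb{E}\norm{\by}^2 = \norm{\bmu}^2 + \trO = O(n)$. Assumption \ref{ass:2} then gives $p^*\trO = O(1)$ and, by Markov's inequality, $\delta = O_p(1)$. It also gives $p^* \leq 1/2$ for large $n$.

Now apply Lemma \ref{lem:main} at a minimizer $\bw^*$ of $L$ over $\mathcal{W}$. By \eqref{eq:lower}, $\sqrt{L(\bw^*)} \geq \sqrt{\xi_n}/2$ with probability tending to one. On that event, \eqref{eq:upper} yields
\begin{align*}
1 \leq \sqrt{\frac{L(\hw)}{L(\bw^*)}} \leq 1 + \frac{4\norm{\bH\eps} + 2\delta}{\sqrt{\xi_n}} = 1 + O_p(\xi_n^{-1/2}),
\end{align*}
and squaring gives the theorem. \qed

\section{Removing Assumption \ref{ass:1}} \label{app:design}

This appendix supports Remark \ref{rem:design} and is not needed for Theorem \ref{thm:oracle}. It shows that Assumptions \ref{ass:2}--\ref{ass:5} alone imply \eqref{eq:oracle}, for any $p$. The projection is replaced by a bound over the vertices of the simplex, as in \citet{Wan2010}.

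Let $U = \max_k |\eps^T(\bI - \bP_k)\bmu|$ and $V = \max_k \eps^T\bP_k\eps$. Bounding the maxima by sums, and using $\norm{(\bI - \bP_k)\bmu}^2 \leq R(\bw_k^0)$ and $K = o(\xi_n)$, gives
\begin{align*}
\mathbb{E}[U^2] \leq \big(\max_i\sigma_i^2\big) \sum_k R(\bw_k^0) = o(\xi_n^2), \qquad \mathbb{E}[V] \leq Kp^*\trO = o(\xi_n).
\end{align*}
Since $\norm{\by - \fit(\bw)}^2 = \norm{\eps}^2 + L(\bw) + 2\eps^T\{\bI - \bP(\bw)\}\bmu - 2\eps^T\bP(\bw)\eps$, inequality \eqref{eq:rss} implies
\begin{align*}
0 \leq L(\hw) - L(\bw^*) \leq \delta^2 + 4U + 2V = o_p(\xi_n).
\end{align*}
Moreover, $\norm{\bP(\bw)\eps}^2 \leq \eps^T\bP(\bw)\eps \leq V$, so Step 3 gives \eqref{eq:lower} with $\sqrt{V}$ in place of $\norm{\bH\eps}$. Hence $L(\bw^*) \geq \xi_n/4$ with probability tending to one, and \eqref{eq:oracle} follows. \qed

\end{document}
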